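# Universality at the boundary of the attainable set in convex problems of Bolza

Claude

*Autonomous unpublished manuscript*

**Abstract.** For autonomous convex problems of Bolza without state constraints, Rockafellar's theorems give necessary conditions for optimality and exclude the Lavrentiev phenomenon, provided the endpoint pair is relatively interior to the attainable set. We show that on the boundary of this set even an analytic Hamiltonian permits arbitrary behavior. Every convex Lagrangian with $n$ state variables that grows superlinearly in state and velocity, measurable time dependence and state constraints being allowed, is reproduced at boundary endpoints of an autonomous convex Lagrangian with $n+1$ state variables and a finite, real-analytic Hamiltonian. For a prescribed rate of growth, a single Lagrangian with $n+2$ state variables reproduces them all, and $n+1$ variables do not suffice. As a consequence, one autonomous Lagrangian with three state variables exhibits every possible Lavrentiev gap as a function of the Sobolev exponent.

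**Introduction.** Rockafellar [10] derived existence, duality and optimality conditions for convex problems of Bolza from hypotheses of two kinds. Those of the first kind, called $(C_0)$ and $(D_0)$, amount in the autonomous case to finiteness of the Hamiltonian. Condition $(D_0)$ rules out state constraints. The hypotheses of the second kind are finite-dimensional. For fixed endpoints, the one that accompanies $(D_0)$ places the endpoint pair in the relative interior of a convex set $C_L$ of attainable pairs.

Multipliers may fail to exist at a boundary point of $C_L$, just as in finite-dimensional convex programming. One might nevertheless expect an autonomous problem with a smooth Hamiltonian to have Lipschitz optimal arcs there, or at least to have the same infimum over Lipschitz arcs as over all arcs. Our main result, Theorem 1, shows that the opposite is true. Subject only to a growth condition, the whole time-dependent theory, state constraints included, is present on the boundary in autonomous problems with analytic Hamiltonians. Theorem 2 draws the consequences for the results of [10, §6] on arcs with derivatives in $L^r$. The exceptional set allowed by those results can be the entire boundary, and the gap at a boundary point can be any nondecreasing function of $r$ vanishing at $r=1$.

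The Lagrangians we construct take the value $+\infty$, as they must. For finite autonomous Lagrangians, Lipschitz regularity of minimizers under Tonelli's hypotheses is due to Clarke and Vinter [3], and absence of a gap under local boundedness is due to Alberti and Serra Cassano [1] and Mariconda [7]. The closest earlier counterexample known to us is Alberti's, reported in [7, Example 3.4]. It is autonomous and has an infinite gap, but it is convex only in the velocity. Foss [5] prescribed the dependence of an infimum on the Sobolev exponent within a certain class of continuous functions. Gratwick [6] found a nowhere locally Lipschitz minimizer for a continuous, time-dependent Lagrangian. Here every monotone gap function and every absolutely continuous function is obtained, with Lagrangians that are autonomous and jointly convex.

The usual way of making a problem autonomous, by adjoining the equation $\dot y=1$, destroys joint convexity. We adjoin instead the convex inequality $\dot y\ge(1+y^2)^{1/2}$ and use the endpoints to force equality. Forcing of this sort also underlies Alberti's example. The pair $(y,\dot y)$ then moves along a strictly convex curve, on which convexity imposes no relation between different points. The latter observation is familiar from the theory of convex roof extensions [2]. Measurable data are handled by a refinement of the Lusin-type description of normal integrands [4, Chapter VIII]. Finiteness and analyticity of the Hamiltonian come from exponential smoothing of a supremum (see for instance [8]), which we apply with a variable parameter that vanishes on the curve.

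## 1. Statement of the main theorem

Let $J$ be a closed interval of positive length, possibly unbounded. Unless otherwise stated, $J=[0,T]$. A *convex Lagrangian with $n$ state variables* is a function $K:J\times R^n\times R^n\to R\cup\{+\infty\}$ with the following properties.

(A) *Each $K(t,\cdot,\cdot)$ is convex, lower semicontinuous and not identically $+\infty$.*

(B) *$K$ is measurable for the product of the Lebesgue and Borel $\sigma$-fields.*

It is *autonomous* if it does not depend on $t$. We often write $u=(x,v)$. The conditions of [10] mentioned above are as follows, inequalities being required for almost every $t$.

$(C_0)$ *For each $p$ there are summable $s,\alpha$ with $K(t,x,v)\ge\langle x,s(t)\rangle+\langle v,p\rangle-\alpha(t)$.*

$(D_0)$ *For each $x$ there are summable $v,\beta$ with $K(t,x,v(t))\le\beta(t)$.*

We also need superlinear growth in both variables.

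$(C_1)$ *For $j=1,2,\dots$ there is a function $\alpha_j$, summable on bounded subintervals of $J$, with $K(t,u)\ge j|u|-\alpha_j(t)$.*

On $[0,T]$, condition $(C_1)$ implies $(C_0)$. The two are equivalent if $K=+\infty$ for all $x$ outside some bounded set.

Let $A^r_n$, $1\le r\le\infty$, be the space of absolutely continuous arcs $x:[0,T]\to R^n$ with $\dot x\in L^r$. Put

$$F^r_K(c_0,c_T)=\inf\Big\{\int_0^TK(t,x,\dot x)\,dt\ \Big|\ x\in A^r_n,\ x(0)=c_0,\ x(T)=c_T\Big\},\qquad F_K=F_K^1. \tag{1.1}$$

The letter $L$ will denote an autonomous convex Lagrangian, and $H$ its Hamiltonian

$$H(x,p)=\sup_v\{\langle v,p\rangle-L(x,v)\}. \tag{1.2}$$

The set $C_L$ consists of the endpoint pairs of the arcs with $(x,\dot x)\in\operatorname{cl}\operatorname{dom}L$ almost everywhere. We use three facts from [10].

(I) $L$ satisfies $(C_0)$ and $(D_0)$ if and only if $H$ is finite (Corollary to Proposition 1).

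(II) If $L(u)/|u|\to\infty$ as $|u|\to\infty$, the infimum $F_L$ is attained whenever it is not $+\infty$ (Corollary 2(a) of Theorem 1).

(III) Suppose that $L$ satisfies $(D_0)$ and $(c_0,c_T)\in\operatorname{ri}C_L$. Then the optimal arcs satisfy the generalized Hamiltonian equations, and $F^r_L(c_0,c_T)=F_L(c_0,c_T)$ for every $r$ (Corollary 1 of Theorem 1, and Theorem 5(a)). The $L^r$ form of $(D_0)$ required in Theorem 5(a) is automatic here, since the velocity may be taken constant.

We call $L$ *regular* if $L(u)/|u|\to\infty$ and $H$ is finite and real-analytic, with $H_{pp}$ positive definite and $H_{xx}$ negative definite everywhere. For such $L$, optimal arcs with endpoint pair in $\operatorname{ri}C_L$ solve an analytic differential equation and are therefore analytic.

Suppose now that $L$ has $k+n$ state variables $(y,x)$, with velocities $(w,v)$. We list its arguments in the order $z=(y,w,x,v)=(y,w,u)$. We say that $L$ *contains* $K$ if there are an arc $\eta\in A^1_k$ and a summable function $\beta$ such that

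$$L(\eta(t),\dot\eta(t),u)=K(t,u)+\beta(t)\quad\text{for almost every }t\text{ and all }u, \tag{1.3}$$

and such that, for every arc $(y,x)$,

$$y(0)=\eta(0),\quad y(T)=\eta(T),\quad \int_0^TL(y,\dot y,x,\dot x)\,dt<+\infty\quad\Longrightarrow\quad y=\eta. \tag{1.4}$$

Once the endpoints of $y$ are fixed in this way, any problem of Bolza for $K$ becomes a problem for $L$, with the same feasible arcs $x$ and the same costs up to an additive constant. In particular, if $\eta\in A_k^r$, then

$$F_L^r\big((\eta(0),c_0),(\eta(T),c_T)\big)=F_K^r(c_0,c_T)+\int_0^T\beta\,dt. \tag{1.5}$$

A *growth function* is a convex nondecreasing $\theta:[0,\infty)\to[0,\infty)$ with $\theta(\lambda)/\lambda\to\infty$. Let $\mathcal K_n(\theta)$ be the class of convex Lagrangians on $[0,T]$ with $n$ state variables that satisfy $K(t,u)\ge\theta(|u|)-\alpha(t)$ for some summable $\alpha$.

**THEOREM 1.** (a) *A convex Lagrangian on $[0,T]$ with $n$ state variables is contained in a regular Lagrangian with $n+1$ state variables if and only if it satisfies $(C_1)$. One may take $\eta(t)=\sinh t$.*

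(b) *For each growth function $\theta$ there is a single regular Lagrangian with $n+2$ state variables that contains every member of $\mathcal K_n(\theta)$. The arcs $\eta$ may be taken analytic.*

(c) *No autonomous convex Lagrangian with $n+1$ state variables satisfying $(D_0)$ contains every member of $\mathcal K_n(\theta)$.*

Note that $K$ need not satisfy $(D_0)$, although $L$ does by (I). The state constraints excluded by $(D_0)$ thus return as soon as the relative interior condition is dropped. The regularity of optimal arcs is lost completely.

**COROLLARY.** *For every absolutely continuous $\xi:[0,T]\to R$ there is a regular Lagrangian with two state variables for which $(\sinh t,\xi(t))$ is the unique optimal arc between its endpoints.*

**Proof.** Apply (a) with $K(t,\cdot)$ the indicator of the point $(\xi(t),\dot\xi(t))$. ∎

Wherever $F_L$ is finite, $g(r)=F_L^r-F_L$ is a nondecreasing function from $[1,\infty]$ to $[0,\infty]$ with $g(1)=0$. We call any function with these properties a *gap function*.

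**THEOREM 2.** (a) *There is a regular $L$ with two state variables with the following properties for every $T>0$. The set $C_L$ is closed and has nonempty interior and boundary. The function $F_L$ is finite on all of $C_L$. For every $r>1$, $F^r_L=+\infty$ at every boundary point of $C_L$.*

(b) *Given $T$ and a gap function $g$, there is a regular $L$ with two state variables such that*

$$F_L\ \text{is finite and}\ F^r_L=F_L+g(r)\ \text{for all }r\in[1,\infty] \tag{1.6}$$

*on a nonempty relatively open part of the boundary of $C_L$. If $g(\rho)=0$ for a given $\rho\in(1,\infty)$, one may also require $L(z)\ge c|z|^\rho-C$ with $c>0$.*

(c) *Given $T$, there is a single regular $L$ with three state variables such that, for every gap function $g$, (1.6) holds at some endpoint pair.*

By (a), the set $\operatorname{ri}C_L$ in (III) cannot in general be enlarged by even one point of $C_L$. Growth of order $\rho$ gives $F_L^\rho=F_L$ everywhere, as in [10, Theorem 5(b)], and part (b) shows that it places no further restriction on the gap.

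In §2 the data are transferred to a strictly convex curve. In §3 they are extended to a regular Lagrangian, which proves Theorem 1(a) and (b). Part (c) is proved in §4. Theorem 2 is proved in §5, where we also show that no gap is possible with one state variable or with a polynomial Hamiltonian.

## 2. Measurable Lagrangians and convex hulls

For $t\in R^k$ put

$$\gamma(t)=(\sinh t_1,\dots,\sinh t_k,\cosh t_1,\dots,\cosh t_k).$$

This is a homeomorphism of $R^k$ onto a closed subset of $(y,w)$-space. A function $\Lambda:R^k\times R^{2n}\to R\cup\{+\infty\}$ will be called *admissible* if it is lower semicontinuous in $(t,u)$ jointly, convex in $u$, not identically $+\infty$, and there are constants $M_j$ with

$$\Lambda(t,u)\ge j\,|(\gamma(t),u)|-M_j,\qquad j=1,2,\dots. \tag{2.1}$$

The first step shows that joint lower semicontinuity can be obtained by adding a function of $t$ alone.

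**PROPOSITION 1.** *Let $K$ be a convex Lagrangian on $J$ satisfying $(C_1)$, and let $\beta_0$ be locally summable on $J$. There are a set $S\subset J$ of full measure and a locally summable $\beta\ge\beta_0$ such that*

$$\Lambda(t,u)=K(t,u)+\beta(t)\quad(t\in S),\qquad\Lambda(t,u)=+\infty\quad(t\notin S)$$

*is admissible, with $k=1$.*

**Proof.** Choose $M_j$ so large that $(\alpha_j+j|\gamma|-M_j)^+$ has integral at most $2^{-j}$ over $J\cap[-j,j]$. Then

$$\beta_1=|\beta_0|+\sum_j(\alpha_j+j|\gamma|-M_j)^+$$

is locally summable. After a null set of times is discarded, $\beta_1$ is finite and $\Lambda_1=K+\beta_1$ satisfies (2.1).

The conjugate $\Lambda_1^*(t,\cdot)$ is consequently finite, hence continuous, and

$$\Lambda_1(t,u)=\sup\{\langle u,\zeta\rangle-\Lambda_1^*(t,\zeta)\mid\zeta\text{ rational}\}. \tag{2.2}$$

Each $\Lambda_1^*(\cdot,\zeta)$ is measurable [11, Corollary 14.34 and Theorem 14.50]. By Lusin's theorem there are disjoint compact sets $S_1,S_2,\dots$ of the remaining times, with union $S$ of full measure, on each of which all these countably many functions are continuous. By (2.2), $\Lambda_1$ is lower semicontinuous on each $S_i\times R^{2n}$.

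The series $\sum_i\int_{S_i}e^{-|t|}dt$ converges. We can therefore choose $b_i\ge0$, tending to $+\infty$, with $\sum_i b_i\int_{S_i}e^{-|t|}dt<\infty$. Put $\beta=\beta_1+b_i$ on $S_i$. This function is locally summable, and (2.1) persists. Finally,

$$\{\Lambda\le\lambda\}=\bigcup_i\{(t,u)\mid t\in S_i,\ \Lambda_1(t,u)\le\lambda-b_i\}.$$

The sets on the right are closed. Since $\Lambda_1\ge-M_1$, only finitely many are nonempty. Thus $\Lambda$ is lower semicontinuous. ∎

With an admissible $\Lambda$ we associate a function $f$ on $R^d$, $d=2k+2n$, by

$$f(\gamma(t),u)=\Lambda(t,u),\qquad f=+\infty\text{ at all other points}. \tag{2.3}$$

It is lower semicontinuous and superlinear, but in general not convex.

**PROPOSITION 2.** *The conjugate $f^*$ is finite, and $f^{**}(\gamma(t),u)=\Lambda(t,u)$ for all $t,u$. Moreover, $f^{**}$ is the supremum of the affine minorants of $f$ with rational coefficients.*

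**Proof.** By (2.1), $f^*$ is finite and hence continuous, which gives the last assertion.

Fix $\tau\in R^k$ and consider the affine function

$$\ell(z)=\sum_i(w_i\cosh\tau_i-y_i\sinh\tau_i-1).$$

Its value at $(\gamma(t),u)$ is $\sum_i(\cosh(t_i-\tau_i)-1)$, which is zero for $t=\tau$ and positive otherwise. Let $A$ be an affine function of $u$ with $A<\Lambda(\tau,\cdot)$ everywhere. The sets

$$\{z\mid f(z)-A(u)+N\ell(z)\le0\},\qquad N=1,2,\dots,$$

are compact and decreasing, and their intersection is empty. Hence one of them is empty. For that $N$, the function $A-N\ell$ is an affine minorant of $f$, so $A(u)\le f^{**}(\gamma(\tau),u)$.

The lower semicontinuous convex function $\Lambda(\tau,\cdot)$ is the supremum of such functions $A$. Since also $f^{**}\le f$, the equality follows. ∎

## 3. Construction of analytic Hamiltonians

The function $f^{**}$ has the required values, but its Hamiltonian need be neither finite nor smooth. We repair both defects without changing those values. Put

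$$s_i(z)=w_i-(1+y_i^2)^{1/2},\qquad U=\{z\mid s_i(z)>0,\ i=1,\dots,k\}.$$

The set $U$ is open and convex, and all points $(\gamma(t),u)$ lie on its boundary.

**THEOREM 3.** *For every admissible $\Lambda$ there is a regular $L$ with $k+n$ state variables that is finite on $U$, equals $+\infty$ outside $\operatorname{cl}U$, and satisfies*

$$L(\gamma(t),u)=\Lambda(t,u)\quad\text{for all }t,u. \tag{3.1}$$

*If $\Lambda(t,u)\ge c|(\gamma(t),u)|^\rho$ with $c>0$ and $1<\rho<\infty$, then $L(z)\ge c'|z|^\rho-C$ for some $c'>0$.*

**Proof.** Let $\mu$ be the probability measure on $R^d$ with density proportional to $\exp(-|\zeta|\log(1+|\zeta|))$. With $f$ as in (2.3), put

$$\varphi_z(\zeta)=\langle\zeta,z\rangle-f^*(\zeta),\qquad G(z,\varepsilon)=\varepsilon\log\int e^{\varphi_z/\varepsilon}\,d\mu\quad(\varepsilon>0). \tag{3.2}$$

The function $f^*$ has an affine minorant, and $e^{C|\zeta|}$ is $\mu$-integrable for every $C$. Hence $\int\exp(\langle\zeta,a\rangle-bf^*(\zeta))\,d\mu$ is holomorphic for complex $a,b$ with $\operatorname{Re}b>0$. It follows that $G$ is finite and real-analytic, and that it may be differentiated under the integral sign. Its second derivative in a direction $(h,\kappa)$ is

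$$D^2G[h,\kappa]=\varepsilon^{-1}\operatorname{Var}\big(\langle\zeta,h\rangle-\kappa\varphi_z(\zeta)/\varepsilon\big), \tag{3.3}$$

where the variance is taken for the probability measure proportional to $e^{\varphi_z/\varepsilon}\mu$. Thus $G$ is convex.

Furthermore, $e^{G}$ is the mean of order $1/\varepsilon$ of the continuous function $e^{\varphi_z}$, and $\mu$ has full support. Therefore $G$ is nonincreasing in $\varepsilon$, and

$$G(z,\varepsilon)\uparrow\sup_\zeta\varphi_z(\zeta)=f^{**}(z)\quad\text{as }\varepsilon\downarrow0. \tag{3.4}$$

We now let $\varepsilon$ depend on $z$. On $\operatorname{cl}U$ define

$$\sigma(z)=\prod_{i=1}^k\Big(\frac{s_i(z)}{1+s_i(z)}\Big)^{1/(2k)}.$$

This function is continuous, satisfies $0\le\sigma<1$, and vanishes exactly on the boundary of $U$. The function $\prod a_i^{1/(2k)}$ is concave with positive partial derivatives, the function $s/(1+s)$ has positive first and negative second derivative, and each $s_i$ is concave. The chain rule therefore gives, on $U$,

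$$D^2\sigma[h]\le0,\qquad\text{with equality only if all }Ds_i[h]=0,\text{ and hence only if }D\sigma[h]=0. \tag{3.5}$$

Define

$$L_0(z)=\sup_{\delta>0}G(z,\sigma(z)+\delta),\qquad L(z)=L_0(z)-\sigma(z)\qquad(z\in\operatorname{cl}U), \tag{3.6}$$

and $L=+\infty$ elsewhere. Each function under the supremum is continuous and convex, because $\sigma$ is concave while $G$ is convex and nonincreasing in $\varepsilon$. Hence $L_0$ and $L$ are convex and lower semicontinuous. On $U$ we have $L=G(z,\sigma(z))-\sigma(z)$, which is finite and analytic. On the boundary of $U$ we have $L=f^{**}$ by (3.4), and Proposition 2 gives (3.1). It remains to verify regularity and the growth estimate.

*Growth.* By (3.6), $L(z)\ge G(z,1)-1$. Given $\xi\in R^d$, restrict the integral defining $G(z,1)$ to the unit ball about $\xi$. Bound the density of $\mu$ from below on that ball, and apply Jensen's inequality for the uniform distribution on it. The result is

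$$L^*(\xi)\le\max_{|\zeta-\xi|\le1}f^*(\zeta)+(1+|\xi|)\log(2+|\xi|)+C. \tag{3.7}$$

Thus $L^*$ is finite, so $L$ is superlinear. If $f\ge c|z|^\rho$, then $f^*\le C|\zeta|^{\rho'}$, where $\rho'>1$ is the conjugate exponent. In that case (3.7) gives $L^*\le C(1+|\xi|^{\rho'})$, which is the required bound on $L$.

*The Hessian.* On $U$, with $\kappa=D\sigma[h]$, we have

$$D^2L[h]=D^2G[h,\kappa]+(G_\varepsilon-1)\,D^2\sigma[h].$$

Since $G_\varepsilon\le0$, both terms are nonnegative. If both vanish, then $\kappa=0$ by (3.5). By (3.3), $\langle\zeta,h\rangle$ then has variance zero for a measure with positive density, so $h=0$. Thus $D^2L$ is positive definite on $U$.

*The boundary.* Let $e$ be the vector with every $w_i=1$ and all other components zero. If $z$ is a boundary point of $U$ with $L(z)<\infty$, then $z+\lambda e\in U$ for $\lambda>0$. Convexity of $L_0$ gives

$$L(z+\lambda e)-L(z)\le\lambda\big(L_0(z+e)-L_0(z)\big)-\Big(\frac{\lambda}{1+\lambda}\Big)^{1/2},\qquad0<\lambda\le1. \tag{3.8}$$

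So the derivative of $L$ at $z$ in the velocity direction $e$ is $-\infty$.

*The Hamiltonian.* Write $X=(y,x)$ and $V=(w,v)$. For fixed $X$ and $P$, the function $\langle P,V\rangle-L$ is upper semicontinuous in $V$. It is finite when all $w_i$ are large, and it tends to $-\infty$ as $|V|\to\infty$. Hence it attains a finite maximum. By (3.8) the maximum occurs in $U$, at a solution of $L_V=P$. Conversely, every such solution is a maximizer by convexity.

Since $L_{VV}$ is positive definite, the analytic implicit function theorem makes this solution an analytic function of $(X,P)$. Consequently $H$ is analytic, with $H_P=V$ and $H_X=-L_X$. Differentiating once more gives

$$H_{PP}=L_{VV}^{-1},\qquad H_{XX}=-\big(L_{XX}-L_{XV}L_{VV}^{-1}L_{VX}\big).$$

These matrices are positive and negative definite, respectively. ∎

**COROLLARY.** *For this $L$, the set $C_L$ is defined by the inequalities*

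$$\operatorname{arsinh}y_i(T)-\operatorname{arsinh}y_i(0)\ge T,\qquad i=1,\dots,k. \tag{3.9}$$

*If equality holds for every $i$, then every arc with these endpoints and finite integral has $y_i(t)=\sinh(\tau_i+t)$, where $\tau_i=\operatorname{arsinh}y_i(0)$.*

**Proof.** The closure of $\operatorname{dom}L$ is $\operatorname{cl}U$, and along an arc the condition $s_i\ge0$ reads $(d/dt)\operatorname{arsinh}y_i\ge1$. ∎

**Proof of Theorem 1(a).** If $K$ satisfies $(C_1)$, apply Proposition 1 and then Theorem 3. With $\eta(t)=\sinh t$, identity (3.1) gives (1.3), and the corollary gives (1.4). Conversely, (1.3) and the superlinearity of $L$ imply $(C_1)$. ∎

**Proof of Theorem 1(b).** Let $A_1,A_2,\dots$ be the affine functions on $R^2\times R^{2n}$ with rational coefficients. Let $\Omega$ be the Cantor set of the numbers $\omega=\sum\omega_i3^{-i}$ with $\omega_i\in\{0,2\}$. For $t\in[0,T]$ and $\omega\in\Omega$ put

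$$\Lambda((t,t+\omega),u)=\max\Big\{\theta(|u|),\ \sup_{i:\ \omega_i=2}A_i(\sinh t,\cosh t,u)\Big\},$$

and let $\Lambda=+\infty$ elsewhere on $R^2\times R^{2n}$. The points $(t,t+\omega)$ form a compact set on which every digit $\omega_i$ is continuous. Hence $\Lambda$ is lower semicontinuous and satisfies (2.1). It is also convex in $u$, and it is finite when $\omega=0$. Let $L$ be given by Theorem 3 with $k=2$.

Now let $K\in\mathcal K_n(\theta)$, with $K\ge\theta(|u|)-\alpha$. Proposition 1 with $\beta_0=\alpha$ gives an admissible $\Lambda_K\ge\theta(|u|)$. Let $f_K$ be the corresponding function (2.3), and choose $\omega$ so that $\omega_i=2$ exactly when $A_i\le f_K$. By Proposition 2,

$$\Lambda((t,t+\omega),u)=\Lambda_K(t,u),\qquad0\le t\le T.$$

Thus (1.3) and (1.4) hold with $\eta(t)=(\sinh t,\sinh(t+\omega))$. ∎

## 4. Attainability with one auxiliary variable

Let $D\subset R^2$ be a closed convex set meeting every vertical line. Then

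$$D=\{(y,w)\mid a_-(y)\le w\le a_+(y)\}.$$

Here $a_-$ is either a finite convex function or identically $-\infty$, and $a_+$ is either a finite concave function or identically $+\infty$.

**PROPOSITION 3.** *Let $\eta\in A_1^1$ satisfy $(\eta,\dot\eta)\in D$ almost everywhere. Then at least one of the following holds.*

(i) *$\eta$ is a $C^1$ solution of $\dot y=a_-(y)$ or of $\dot y=a_+(y)$.*

(ii) *Some $C^1$ arc $y$ with the same endpoints has $(y,\dot y)\in\operatorname{int}D$ throughout $[0,T]$.*

**Proof.** If $D=R^2$, an affine arc gives (ii). Otherwise we may assume, changing the sign of $y$ if necessary, that $a_-$ is finite. A nonnegative concave function on $R$ is constant, so $a_+-a_-$ is a constant $\delta\in[0,+\infty]$.

Put $\nu=\dot\eta-a_-(\eta)$, so that $0\le\nu\le\delta$. If (i) fails, $\nu$ is neither almost everywhere $0$ nor almost everywhere $\delta$.

Let $a$ be a bounded Lipschitz function agreeing with $a_-$ on the range of $\eta$. Let $y_\lambda$ solve $\dot y=a(y)+\lambda$ with $y(0)=\eta(0)$. The difference $\Delta=y_\lambda-\eta$ satisfies

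$$\dot\Delta=q(t)\Delta+\lambda-\nu(t),\qquad\Delta(0)=0,$$

with $q$ bounded and measurable. Hence $\Delta(T)<0$ for $\lambda=0$, and $\Delta(T)>0$ for $\lambda=\delta$ when $\delta$ is finite. When $\delta=+\infty$, we have $\Delta(T)>0$ for large $\lambda$, because $a$ is bounded.

By continuity, $y_\lambda(T)=\eta(T)$ for some $\lambda\in(0,\delta)$. As a solution of a scalar autonomous Lipschitz equation, $y_\lambda$ is monotone, so it stays in the range of $\eta$. It therefore satisfies (ii). ∎

**Proof of Theorem 1(c).** Suppose that $L$ satisfies $(D_0)$ and contains each of the Lagrangians

$$K_c(t,x,v)=\theta(|(x,v)|)+ct|x|,\qquad c>0,$$

with corresponding scalar arcs $\eta_c$. Since $K_c$ is finite, $\operatorname{dom}L$ contains a whole fibre $\{(y,w)\}\times R^{2n}$. Hence $\operatorname{cl}\operatorname{dom}L=D\times R^{2n}$ for a closed convex set $D$, which meets every vertical line by $(D_0)$. The function $L$ is finite and continuous on $\operatorname{int}D\times R^{2n}$.

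Alternative (ii) of Proposition 3 is impossible for $\eta_c$. Indeed, the arc it provides, and all $C^1$-nearby arcs with the same endpoints, would have finite integral with $x=0$, contrary to (1.4). So uncountably many $\eta_c$ solve one and the same equation $\dot y=a(y)$, with $a$ locally Lipschitz.

Fix a unit vector $\bar x\in R^n$. For these $c$ and almost every $t$, (1.3) gives

$$L(\eta_c,a(\eta_c),\bar x,0)-L(\eta_c,a(\eta_c),0,0)=\theta(1)-\theta(0)+ct. \tag{4.1}$$

Thus $\eta_c$ is not constant, and so it is strictly monotone. If the open intervals $\eta_c((0,T))$ and $\eta_{c'}((0,T))$ meet, uniqueness for the differential equation gives $\eta_c(t)=\eta_{c'}(t+\tau)$ on some open interval, for a constant $\tau$. By (4.1), $ct=c'(t+\tau)$ almost everywhere on that interval, so $c=c'$. We have found uncountably many disjoint open intervals in $R$, which is impossible. ∎

## 5. Minimization over $A^r_n$

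Throughout this section $\theta_0(\lambda)=\lambda\log(1+\lambda)$. We first construct a function with prescribed local summability.

**PROPOSITION 4.** *Let $\tau:[1,\infty]\to[0,1]$ be nondecreasing, with $\tau(\rho)=0$ for a given $\rho\in[1,\infty)$. There is a nonnegative $a\in L^\rho(0,1)$, with $\theta_0(a)$ summable and $\int a\le\frac12$, such that for every $r\in[1,\infty]$:*

(i) *$a$ belongs to $L^r$ on no nonempty open subinterval of $(0,\tau(r))$;*

(ii) *$a\in L^r(b,1)$ whenever $\tau(r)<b<1$.*

**Proof.** Let $t_1,t_2,\dots$ be the rationals in $(0,1)$, and put $I_i=\{r\mid\tau(r)\le t_i\}$. This is an interval containing $[1,\rho]$. Define $\psi_i$ on $(0,1)$ by

$$\psi_i(t)=\begin{cases}0&\text{if }I_i=[1,\infty],\\ \log(1/t)&\text{if }I_i=[1,\infty),\\ t^{-1/q}&\text{if }I_i=[1,q),\ 1<q<\infty,\\ (t\log^3(e/t))^{-1/q}&\text{if }I_i=[1,q],\ 1\le q<\infty.\end{cases}$$

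In each case $\psi_i(t)\le1/t$, the function $\theta_0(\psi_i)$ is summable, and $\psi_i$ belongs to $L^r$ near $0$ exactly when $r\in I_i$.

Let $Q=\{q_1,q_2,\dots\}\subset[1,\infty]$ be a countable set containing $\rho$, $\infty$, the rationals $\ge1$ and the discontinuities of $\tau$. Put $a_i(t)=\varepsilon_i\psi_i(|t-t_i|)$, where $0<\varepsilon_i\le2^{-i}$ is so small that

$$\int_0^1\theta_0(2^ia_i)\,dt\le1,\qquad\|a_i\|_q\le2^{-i}\quad\text{for }q\in I_i\cap\{q_1,\dots,q_i\}.$$

Let $a=\sum a_i$. Convexity gives $\int\theta_0(a)\le1$. For $q\in Q$, the sum of the terms with $q\in I_i$ belongs to $L^q$. In particular $a\in L^\rho$.

Every open subinterval of $(0,\tau(r))$ contains some $t_i$, and for this $i$ we have $r\notin I_i$. Since $a\ge a_i$, (i) follows.

For (ii), suppose first that $r\in Q$. The terms with $r\notin I_i$ have $t_i<\tau(r)$, so on $(b,1)$ they are at most $2^{-i}/(b-\tau(r))$. Hence $a\in L^r(b,1)$. If $r\notin Q$, then $r$ is finite and $\tau$ is continuous at $r$. We may then apply the preceding case to a rational $q>r$ with $\tau(q)<b$.

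Multiplying $a$ by a small positive constant gives $\int a\le\frac12$. ∎

We redefine $a$ on a null set so that it is finite everywhere.

**Proof of Theorem 2(a).** Apply Proposition 4 with $\rho=1$ and $\tau(r)=1$ for $r>1$, and extend $a$ periodically to $R$. Let $E\subset R$ be a measurable set such that both $E$ and its complement meet every interval in positive measure. Put $\chi=1$ on $E$ and $\chi=-1$ elsewhere. On $J=R$ define

$$K(t,x,v)=\theta_0(|(x,v)|)\quad\text{if }\chi(t)v\ge a(t),\qquad K=+\infty\text{ otherwise}.$$

This is a convex Lagrangian satisfying $(C_1)$.

On any bounded time interval, any two states can be joined by an arc with derivative $\chi a+\lambda1_E$ or $\chi a-\lambda1_{R\setminus E}$, for a suitable $\lambda\ge0$. This arc has finite integral, since $\theta_0(C+a)$ is locally summable for every constant $C\ge0$. On the other hand, every arc with finite integral has $|\dot x|\ge a$, so its derivative lies in no $L^r$ with $r>1$.

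Take $L$ from Proposition 1 and Theorem 3. The set $C_L$ is given by (3.9) with $k=1$. At a boundary point we have $y(0)=\sinh\delta$ and $y(T)=\sinh(\delta+T)$ for some $\delta$. By the corollary to Theorem 3, $F_L^r$ at such a point equals the corresponding infimum for $K$ on $[\delta,\delta+T]$, plus $\int_\delta^{\delta+T}\beta\,dt$. It is therefore finite for $r=1$ and infinite for $r>1$.

At an interior point of $C_L$, use the arc along which $\operatorname{arsinh}y$ and $x$ are affine. Its states and velocities stay in a compact subset of $U$, so $F_L$ is finite there too. ∎

**Proof of Theorem 2(b) and (c).** Replacing $L(X,V)$ by $\lambda L(X,V/\lambda)$ multiplies $H$ by $\lambda$ and transfers all the assertions from the horizon $T$ to $T/\lambda$. We may therefore take $T=6$.

Put $\tau=g/(1+g)$, with $\tau=1$ where $g=+\infty$. Take $a$ from Proposition 4, with $\rho=1$ if no other exponent is prescribed. Let $\kappa(t)=(1-t)^{-2}$ on $(0,1)$, and extend $a$ and $\kappa$ by zero. On $J=[-2,5]$ define

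$$K(t,x,v)=\begin{cases}\kappa(t)\,(1-v+a(t)x)&\text{if }|x|\le2\text{ and }|v-a(t)x|\le1,\\+\infty&\text{otherwise.}\end{cases}$$

Then $K\ge0$, and $|u|\le3+2a(t)$ wherever $K$ is finite. Hence

$$K\ge\theta_0(|u|)-\theta_0(3+2a),\qquad K\ge|u|^\rho-(3+2a)^\rho, \tag{5.1}$$

and the subtracted functions are summable.

Let $-2<\delta<-1$, $|c_0|<1$ and $|c_T|<1$. We claim that the infimum of $\int K$ over the arcs on $[\delta,\delta+6]$ from $c_0$ to $c_T$ with $\dot x\in L^r$ is exactly $g(r)$.

If such an arc has finite integral, then $ax\in L^r$. Since $x$ is continuous, Proposition 4(i) forces $x=0$ on $(0,\tau(r))$. The integral is therefore at least

$$\int_0^{\tau(r)}\kappa\,dt=g(r).$$

This proves the claim when $\tau(r)=1$.

Otherwise let $\tau(r)<b<1$, and define an arc in four pieces. It is affine from $c_0$ to $0$ on $[\delta,0]$, equals $0$ on $[0,b]$, solves $\dot x=ax+1$ on $[b,1]$, and is affine from $x(1)$ to $c_T$ on $[1,\delta+6]$. On $[b,1]$ we have $0\le x\le e^{1/2}<2$. The two affine pieces have slopes less than $1$ in absolute value. Thus the constraints hold, and $\dot x\in L^r$ by Proposition 4(ii). The integral equals $b/(1-b)$, which tends to $g(r)$ as $b\downarrow\tau(r)$. The claim follows.

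For (b), apply Proposition 1 with $\beta_0=(3+2a)^\rho+|\gamma|^\rho$, and then Theorem 3. By the claim, (1.6) holds at all the points

$$\big((\sinh\delta,c_0),(\sinh(\delta+6),c_T)\big),\qquad-2<\delta<-1,\quad|c_0|<1,\quad|c_T|<1.$$

These form a relatively open subset of the boundary of $C_L$. By (5.1), $\Lambda\ge|u|^\rho+|\gamma|^\rho$, so Theorem 3 supplies the growth estimate when $\rho>1$.

For (c), observe that $K(t-\frac32,\cdot,\cdot)$, $0\le t\le6$, belongs to $\mathcal K_1(\theta_0)$ whatever the gap function $g$. The Lagrangian of Theorem 1(b) for $n=1$ and $\theta=\theta_0$ contains all these, and (1.5) gives (1.6). ∎

We end by showing that two features of Theorem 2(a) and (b) are optimal. Two state variables cannot be reduced to one, and the analytic Hamiltonian cannot be made polynomial.

**THEOREM 4.** *Let $L$ be an autonomous convex Lagrangian satisfying $(D_0)$. If $L$ has one state variable, or if $H$ is a polynomial, then $F_L^r=F_L$ everywhere for every $r$.*

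**Proof.** For one state variable, apply Proposition 3 with $D=\operatorname{cl}\operatorname{dom}L$. Alternative (ii) places the endpoint pair in $\operatorname{int}C_L$, where (III) applies. At every other endpoint pair, all arcs with finite integral satisfy (i) and are of class $C^1$.

Now let $H$ be a polynomial. The support function of $\operatorname{dom}L(x,\cdot)$ at $p$ is $\lim_{\lambda\to+\infty}H(x,\lambda p)/\lambda$ [9, Theorem 13.3]. A convex polynomial in $\lambda$ is either affine or superlinear in both directions. Hence any linear function bounded above on $\operatorname{dom}L(x,\cdot)$ is constant there.

Suppose that $\langle s,x\rangle+\langle p,v\rangle$ is bounded above on $\operatorname{dom}L$. By the preceding remark and $(D_0)$, it equals on that set a function of $x$ alone, defined on all of $R^n$. This function is affine because $\operatorname{dom}L$ is convex, and being bounded above it is constant. By the separation theorem, $\operatorname{cl}\operatorname{dom}L$ is an affine set. Then $C_L$ is affine as well, so $C_L=\operatorname{ri}C_L$. Assertion (III) applies on $C_L$, and outside $C_L$ both functions equal $+\infty$. ∎

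## References

1. G. Alberti and F. Serra Cassano, *Non-occurrence of gap for one-dimensional autonomous functionals*, Calculus of Variations, Homogenization and Continuum Mechanics (Marseille, 1993), World Scientific, 1994, 1–17.
2. O. Bucicovschi and J. Lebl, *On the continuity and regularity of convex extensions*, arXiv:1012.5796.
3. F. H. Clarke and R. B. Vinter, *Regularity properties of solutions to the basic problem in the calculus of variations*, Trans. Amer. Math. Soc. **289** (1985), 73–98.
4. I. Ekeland and R. Temam, *Convex analysis and variational problems*, North-Holland, Amsterdam, 1976.
5. M. Foss, *Examples of the Lavrentiev phenomenon with continuous Sobolev exponent dependence*, J. Convex Anal. **10** (2003), 445–464.
6. R. Gratwick, *Variations, approximation, and low regularity in one dimension*, arXiv:1503.06748.
7. C. Mariconda, *Non-occurrence of gap for one-dimensional non autonomous functionals*, arXiv:2201.06155.
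8. Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. **103** (2005), 127–152.
9. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N.J., 1970.
10. R. T. Rockafellar, *Existence and duality theorems for convex problems of Bolza*, Trans. Amer. Math. Soc. **159** (1971), 1–40.
11. R. T. Rockafellar and R. J-B Wets, *Variational analysis*, Springer, Berlin, 1998.
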